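\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newtheorem{problem}{Problem}

\newcommand{\genmem}{\mathsf{GenMem}}
\newcommand{\chrmem}{\mathsf{ChrMem}}
\newcommand{\prof}{\mathsf{prof}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\swap}{\mathsf{swap}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\exam}{\mathsf{exam}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\widen}{\mathsf{widen}}
\newcommand{\flip}{\mathsf{flip}}
\newcommand{\bit}{\mathsf{bit}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lad}{\mathcal{L}}

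\title{The price of chromatic memory in finite arenas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the following for every winning condition over a finite set of colors $C$. If $k$ states of general memory suffice in all arenas with at most $5|C|kn$ nodes, then $2|C|^3(9|C|n)^k$ states of chromatic memory suffice in all arenas with at most $n$ nodes. Here $k$ may grow with $n$. For instance, general memory $O(n^\alpha)$ with $\alpha<1/2$ implies subexponential chromatic memory. The exponent $k$ is optimal: for every fixed $k\ge2$, we construct a condition over two colors with general memory $k$ and chromatic memory $\Theta(n^k)$. For non-decreasing $g\ge 2$ with $g(n^2)=O(g(n))$, we show that general memory $O(g(n))$ corresponds in the worst case to chromatic memory $n^{\Theta(g(n))}$.
\end{abstract}

\section{Introduction}

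In a game on a graph, two players, Protagonist and Antagonist, build an infinite path in a finite edge-colored graph called an \emph{arena}. Protagonist wins if the sequence of colors belongs to a \emph{winning condition} $W$. In reactive synthesis, a strategy of Protagonist is a controller, and we want it to have few states of memory.

There are two standard kinds of memory. \emph{General} memory is updated by reading the edges of the play. \emph{Chromatic} memory reads only their colors. General memory gives smaller strategies, but chromatic memory is better understood. For example, the theorems that lift memory bounds from one-player to two-player games, for constant~\cite{blorv} and for mildly growing~\cite{lifting} memory, concern chromatic memory. So it matters how much we lose by reading only colors.

\subsection*{How large is the gap?}

Let $\genmem_W(n)$ be the least number of states of general memory with which Protagonist can play optimally w.r.t.~$W$ in every arena with at most $n$ nodes. Define $\chrmem_W(n)$ in the same way for chromatic memory. Let $\genmem(W)$ and $\chrmem(W)$ be the suprema of these functions.

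Kopczy\'nski~\cite{thesis} asked whether $\genmem(W)=\chrmem(W)$ for all $W$. Casares~\cite{casares} refuted this using Muller conditions; see also~\cite{ccl}. Kozachinskiy~\cite{separation} then constructed the ``Rope Ladder'' condition, which has finitely many colors and satisfies $\genmem(W)=2$ and $\chrmem(W)=+\infty$. Thus, any bound on chromatic memory in terms of general memory must involve the size of the arena.

The known bounds are exponential in this size. Le Roux~\cite{leroux} showed that a finite-memory winning strategy can always be made chromatic. Kozachinskiy~\cite{state} showed that $k$ general states in an arena with $n$ nodes can be replaced by $(k+1)^n$ chromatic states. He also gave arenas with $n+3$ nodes in which $k^n$ chromatic states are needed. However, as he points out, each of these arenas has its own winning condition. This leaves the following question.

\begin{question}
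For a fixed winning condition $W$, how large can $\chrmem_W$ be in terms of $\genmem_W$?
\end{question}

Our first result shows that $n$ and $k$ exchange their roles once the bound on general memory holds also in slightly larger arenas.

\begin{theorem}\label{thm:upper}
Let $C$ be finite, let $W\subseteq C^\omega$, and let $n,k$ be positive integers with $\genmem_W(5|C|kn)\le k$. Then
\[
\chrmem_W(n)\le 2|C|^3\,(9|C|n)^k .
\]
\end{theorem}

Nothing else is assumed about $W$. It need not be prefix-independent or Borel, it need not have a neutral color, and its general memory need not be bounded.

\begin{corollary}\label{cor}
Let $W$ be a winning condition over a finite set of colors.
\begin{enumerate}[(a)]
\item If $\genmem(W)=k<+\infty$, then $\chrmem_W(n)=O(n^k)$.
\item If $\genmem_W$ is at most polylogarithmic, then $\chrmem_W$ is at most quasi-polynomial.
\item If $\genmem_W(n)=O(n^\alpha)$ with $0<\alpha<1/2$, then
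\[\chrmem_W(n)\le 2^{O(n^{\alpha/(1-\alpha)}\log n)}=2^{o(n)}.\]
\end{enumerate}
\end{corollary}

To get (b), apply the theorem with $k$ a suitable power of $\log n$. To get (c), take $k$ a suitable multiple of $n^{\alpha/(1-\alpha)}$.

Our second result shows that the exponent $k$ is exact.

\begin{theorem}\label{thm:exact}
For every $k\ge2$ there exists a prefix-independent condition $W_k\subseteq\{0,1\}^\omega$ with $\genmem(W_k)=k$ and $\chrmem_{W_k}(n)=\Theta(n^k)$.
\end{theorem}

The case $k=1$ must be excluded, since a memory with one state is chromatic. In particular, $W_2$ gives the prefix-independent separation asked for in~\cite{separation}. Finally, Theorem~\ref{thm:upper} remains tight, up to a constant factor in the exponent, for growing bounds such as $\log\log n$ or any power of $\log n$.

\begin{theorem}\label{thm:growing}
Let $g\colon\mathbb{Z}^+\to\{2,3,\ldots\}$ be non-decreasing, and assume that $g(n^2)=O(g(n))$. Every condition $W$ over finitely many colors with $\genmem_W(n)=O(g(n))$ satisfies $\chrmem_W(n)\le n^{O(g(n))}$. Some $W\subseteq\{0,1\}^\omega$ with $\genmem_W(n)\le 6g(n)$ satisfies $\chrmem_W(n)\ge n^{\Omega(g(n))}$.
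\end{theorem}

We use several ideas from earlier work. The proof of Theorem~\ref{thm:upper} applies the memory bound to an auxiliary arena in which Protagonist picks an element of a set offered by Antagonist. Such arenas were used by Ohlmann~\cite{ohlmann} and by Casares and Ohlmann~\cite{co} to obtain monotone universal graphs. Their arenas offer all subsets, and rely on neutral edges along which memory cannot change. We have no such edges, and our arenas must be small. We therefore treat one set at a time and use an extremal argument, in the spirit of the saturation method for positional conditions~\cite{cfgo}. The final use of K\H{o}nig's lemma is as in~\cite{leroux,state}. The condition behind Theorem~\ref{thm:exact} contains a variant of the Rope Ladder, which is responsible for one of the $k$ factors of $n$.

After Preliminaries, we prove Theorem~\ref{thm:upper} in Section~\ref{sec:chr}. We define our ``Relay'' condition in Section~\ref{sec:def}, and bound its general and chromatic memory in Sections~\ref{sec:gen} and~\ref{sec:low}. Theorems~\ref{thm:exact} and~\ref{thm:growing} are derived in Section~\ref{sec:final}.

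\subsection*{Further open questions}

We do not know whether the constant $1/2$ in Corollary~\ref{cor} can be increased.

\begin{problem}
Does $\genmem_W(n)=o(n)$ imply $\chrmem_W(n)=2^{o(n)}$, for conditions over finitely many colors?
\end{problem}

In the proof of our lower bound, Antagonist uses infinite memory. This suggests a two-sided version of the question.

\begin{problem}
How fast can $\chrmem_W(n)$ grow if $C$ is finite and both $\genmem(W)$ and $\genmem(C^\omega\setminus W)$ are at most $k$?
\end{problem}

\section{Preliminaries}

\textbf{Notation.} We write $C^*$ and $C^\omega$ for the sets of finite and infinite words over $C$. All sets of colors are finite and non-empty. Logarithms are binary.

\subsection{Arenas and strategies}

An \textbf{arena} over $C$ consists of a finite set of nodes $V$, partitioned between Protagonist and Antagonist, and a set of edges $E\subseteq V\times C\times V$. Every node must have an out-going edge. The middle component of an edge is its color, and a path \emph{spells} the word formed by its colors.

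A \textbf{strategy} of Protagonist assigns, to every finite path ending in one of her nodes, an edge leaving this node. Paths of length $0$ are included. A \emph{play} with a strategy is a path in which all her moves are the assigned ones.

\subsection{Memory structures}

A strategy with $k$ states of \textbf{general memory} is given by a set $Q$ of size at most $k$, an initial state in $Q$, a transition function $\delta\colon Q\times E\to Q$, and a next-move function. The state is updated by $\delta$ after each edge. The next-move function chooses an edge from the current node and the current state.

The memory is \textbf{chromatic} if $\delta(m,e)$ depends only on $m$ and on the color of $e$. In this case, $\delta(m,w)$ denotes the state reached from $m$ on a word $w\in C^*$.

\subsection{Winning conditions and their memory complexity}

A \textbf{winning condition} is a set $W\subseteq C^\omega$. It is \emph{prefix-independent} if adding or deleting a finite prefix does not affect membership in $W$. A strategy is winning from a node if all infinite plays with it from this node spell words of $W$. A node is \emph{winning} if some strategy is winning from it. A strategy is \textbf{optimal} if it is winning from all winning nodes. Optimal strategies exist, because a strategy can see where the play started.

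We let $\genmem_W(n)$ be the least $k$ such that every arena over $C$ with at most $n$ nodes has an optimal strategy with $k$ states of general memory, or $+\infty$ if there is no such $k$. The definition of $\chrmem_W(n)$ is the same with chromatic memory. Both functions are non-decreasing.

\section{Upper Bound on the Chromatic Memory}\label{sec:chr}

In this section, we prove Theorem~\ref{thm:upper}. Fix an arena $\A$ with a set $V$ of at most $n$ nodes. We represent strategies in $\A$ by non-deterministic automata reading two colors at a time. We then show that in an extremal automaton, the subset construction needs to keep only $k$ states.

A \emph{profile} is a set $P\subseteq C^2\times V$. For $\sigma\in C^2$, let $P[\sigma]=\{v:(\sigma,v)\in P\}$. We call $P$ \emph{sufficient} for a node $v$ if, starting at $v$, Protagonist can ensure that the first two colors, together with the node reached after them, form a pair in $P$. She can then do so with a first move depending only on $P$ and $v$, and a second move depending only on $P$, the first color, and the current node. Sufficient profiles are non-empty, and their supersets are sufficient.

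\begin{definition}
A \textbf{scheme} consists of a set $X$ of at most $3|C|kn$ states and a set of transitions $x\xrightarrow{\sigma}y$, where $x,y\in X$ and $\sigma\in C^2$. Every state lies \emph{over} a node of $\A$, and one \emph{start state} is chosen over each winning node. We require the following.
\begin{enumerate}[(i)]
\item Every infinite path from a start state spells a word of $W$.
\item If $x$ lies over $v$, then the profile
\[\prof(x)=\{(\sigma,v') : x\xrightarrow{\sigma}y\text{ for some $y$ over }v'\}\]
is sufficient for $v$.
\end{enumerate}
\end{definition}

Schemes exist. Indeed, $\A$ has an optimal strategy with $k$ states of general memory. Take as states the pairs of a node and a memory state, and as transitions the two-step plays with this strategy. Start states carry the initial memory state.

For a scheme $G$, let
\[
\mathcal{U}(G)=\{(v,P): \prof(x)\subseteq P\text{ for some state $x$ of $G$ over }v\}.
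\]
From now on, $G$ is a scheme with the smallest possible $|\mathcal{U}(G)|$, and $X$ is its set of states. A profile is \emph{basic for $v$} if it is inclusion-minimal among the profiles $P$ with $(v,P)\in\mathcal{U}(G)$. It is \emph{basic} if it is basic for some node. A profile basic for $v$ is the profile of some state over $v$, so it is sufficient for $v$.

\begin{lemma}\label{lem:choice}
Let $d\in C$, and let $Z$ be a set of $k+1$ nodes. There exists $z\in Z$ such that, for every basic profile $P$ and every $c\in C$, if $P[cd]$ contains $z$, then it contains another node of $Z$.
\end{lemma}

\begin{proof}
Let $X_v$ be the set of states over $v$, and let $X_Z=\bigcup_{v\in Z}X_v$. If $X_z=\varnothing$ for some $z\in Z$, then $z$ occurs in no basic profile and we are done. Assume otherwise.

We construct an auxiliary arena. Antagonist's nodes are the states of $G$. Protagonist's nodes, called \emph{pools}, are the pair $(X_Z,d)$ and all pairs $(X_v,d')$ with $X_v\ne\varnothing$ and $d'\in C$. There are two kinds of edges:
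\begin{itemize}
\item a $c$-colored edge from $x$ to the pool $(Y,d')$, whenever $G$ has a transition $x\xrightarrow{cd'}y$ with $y\in Y$;
\item a $d'$-colored edge from the pool $(Y,d')$ to every $y\in Y$.
\end{itemize}
Every node has an out-going edge, because the profiles of states are non-empty. The number of nodes is at most $3|C|kn+|C|n+1\le5|C|kn$.

Protagonist wins in this arena from every start state. After a $c$-colored edge from $x$ to $(Y,d')$, she chooses $y\in Y$ with $x\xrightarrow{cd'}y$, so that the play follows a path of $G$. By the assumption of the theorem, she therefore has a strategy $S$ with $k$ states of general memory which wins from all start states.

We turn $S$ into a new scheme $G'$. Its start states are the start states of $G$, paired with the initial memory state of $S$. Its other states are the pairs $(y,m)$ of a node and a memory state that can result from a move of $S$ at a pool. Each pool contributes at most $k$ pairs, so $G'$ has at most $n+k(|C|n+1)\le3|C|kn$ states. The pair $(y,m)$ lies over the same node as $y$. The transitions of $G'$ are the two-step plays with $S$.

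Condition (i) holds because $S$ is winning. Next, we have $\prof(x,m)\supseteq\prof(x)$ for every state $(x,m)$ of $G'$. Indeed, if $(cd',v)\in\prof(x)$, then Antagonist can move from $x$ to $(X_v,d')$ with color $c$, and the reply of $S$ lies over $v$. This gives (ii), and it also gives $\mathcal{U}(G')\subseteq\mathcal{U}(G)$. By the choice of $G$, these two sets are equal. Hence they have the same minimal profiles for each node, and so every basic profile is the profile of a state of $G'$.

The strategy $S$ has at most $k$ different moves at $(X_Z,d)$. Choose $z\in Z$ such that none of them leads to a state over $z$. Let $P=\prof(x,m)$ be basic, and let $z\in P[cd]$. The transition of $G'$ witnessing this passes through the pool $(X_z,d)$. So $G$ has a $cd$-transition from $x$ into $X_z\subseteq X_Z$, and Antagonist can also move from $x$ to $(X_Z,d)$ with color $c$. The reply of $S$ lies over some $z'\in Z\setminus\{z\}$, and then $z'\in P[cd]$.
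\end{proof}

\begin{lemma}\label{lem:cover}
For every $\sigma\in C^2$ and all basic profiles $P_1,\ldots,P_t$, the union of the sets $P_1[\sigma],\ldots,P_t[\sigma]$ equals the union of at most $k$ of them.
\end{lemma}

\begin{proof}
Take a minimal subfamily with the same union. Each of its sets has a private node, which belongs to no other set of the subfamily. If there are more than $k$ sets, let $Z$ consist of private nodes of $k+1$ of them. This contradicts Lemma~\ref{lem:choice}, applied with the second color of $\sigma$ as $d$.
\end{proof}

\textbf{Description of the chromatic strategy.} For every state $x$, lying over a node $v$, fix a profile $B(x)\subseteq\prof(x)$ which is basic for $v$.

After an even number of steps, the memory is either in its initial state or holds a pair $(Y,\sigma)$, where $Y\subseteq X$, $|Y|\le k$ and $\sigma\in C^2$. It determines a set of \emph{active} states of $G$. Initially, these are the start states. For $(Y,\sigma)$, these are all $\sigma$-successors of states in $Y$. Let $P$ be the union of the profiles $B(x)$ over all active $x$.

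On reading the next color, the memory stores it in addition to its current content. On reading one more color, it knows the new pair $\sigma'\in C^2$. By Lemma~\ref{lem:cover}, there is a set $Y'$ of at most $k$ active states with
\[
\bigcup_{x\in Y'}B(x)[\sigma']=P[\sigma'].
\]
The memory moves to $(Y',\sigma')$, for some such $Y'$ fixed in advance. This memory is chromatic. During these two steps, Protagonist plays so as to produce a pair in $P$ if she can, and arbitrarily otherwise. As noted above, her memory and the current node give her enough information for this.

A set with at most $3|C|kn$ elements has at most $(3e|C|n)^k<(9|C|n)^k$ subsets of size at most $k$. So there are at most $|C|^2(9|C|n)^k$ memory states for even moments, including the initial one. The total is at most $|C|+1\le 2|C|$ times this number, as required.

\textbf{Showing that the strategy is optimal.} Consider a play from a winning node. We claim that after every even number of steps, some active state lies over the current node. This is true initially. If it is true now, then $P$ is sufficient for the current node. So the next two steps spell some $\sigma'$ and lead to a node $v'\in P[\sigma']$. Then $(\sigma',v')\in B(x)\subseteq\prof(x)$ for some $x\in Y'$, and a $\sigma'$-successor of $x$ over $v'$ becomes active.

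By induction, every active state is the end of a path of $G$ which begins at a start state and spells the colors seen so far. There is always an active state. By K\H{o}nig's lemma, the whole play spells the same word as some infinite path from a start state. This word is in $W$ by (i). Theorem~\ref{thm:upper} is proved.

\section{The ``Relay'' Condition}\label{sec:def}

Our condition is defined by a family of ordered automata.

\begin{definition}
A \textbf{$k$-ladder} $D$ consists of a finite set of states, a distinguished state $\tp$, a partial transition function $(s,c)\mapsto s\cdot c$ reading colors, and a partition of the states into $k$ linearly ordered sets, called \emph{chains}.
\end{definition}

We write $s\le s'$ if $s$ and $s'$ are in the same chain and $s$ is not above $s'$. A \emph{run} on a finite or infinite word $c_1c_2\ldots$ is a sequence of states $s_0,s_1,\ldots$ with $s_i=s_{i-1}\cdot c_i$. The state $s_0$ is arbitrary. In a \emph{lossy run}, we only require that $s_{i-1}\cdot c_i$ is defined and $s_i\le s_{i-1}\cdot c_i$.

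For a family $\Lad$ of $k$-ladders, let $W(\Lad)$ be the set of infinite words of which some suffix has a run in some member of $\Lad$. This condition is prefix-independent.

\medskip

Fix $k\ge2$, and let $r=k-1$. Informally, there are runners $0,1,\ldots,r$, each with a counter. A runner dies if his counter drops below zero. When a runner $p\ge1$ passes the baton, all later runners are revived if he is alive, and die otherwise. In our arenas, Antagonist will follow just one runner, so the arenas will be small. A chromatic memory will not see which runner this is, and will have to store all the counters. To keep the general memory equal to $k$, we need to allow objects more general than counters. We call them monitors.

Let $\Gamma$ consist of the color $\inc_0$ and the colors $\inc_p,\dec_p,\pass_p$ for $1\le p\le r$. A \emph{bad block of index $q$}, where $1\le q\le r$, is a word $w\,\pass_q$ with the following properties. The word $w$ uses only the colors $\inc_p,\dec_p$ with $p\ge1$. For each $p<q$, it has equally many $\inc_p$ and $\dec_p$. It has more $\dec_q$ than $\inc_q$.

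\begin{definition}
Let $0\le p\le r$. A \textbf{$p$-monitor} is a finite linear order, with least element $\bot$ and greatest element $\top\ne\bot$, together with non-decreasing maps $s\mapsto s\cdot c$ fixing $\bot$, for $c\in\Gamma$. It must have the following property.
\begin{itemize}
\item[$(\star)$] Let $s_0,\ldots,s_\ell$ be a lossy run on a bad block of index $q\ge p$, and let $s_\ell\ge s_0$. Then it is a run, and $s_\ell=s_0$. Moreover, if $q=p$, then $s_0=\bot$.
\end{itemize}
\end{definition}

The basic example is the \emph{counter} $K_p^N=\{\bot<0<\cdots<N\}$. Here $\inc_p$ adds one, except that it fixes $N$. The color $\dec_p$ subtracts one, and sends $0$ to $\bot$. Other colors do nothing. Property $(\star)$ is trivial if $s_0=\bot$. Otherwise, $s_\ell-s_0$ is at most the number of $\inc_p$, minus the number of $\dec_p$, minus the total loss. This gives $(\star)$.

We also need a variant of the Rope Ladder of~\cite{separation}. Let $\Omega$ be the set of pairs $(e,\beta)$, where $e\in\mathbb{Z}$ is the \emph{layer} and $\beta$ is a non-empty subset of $\{0,1\}$. We order it by
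\[
(e,\beta)\sqsubseteq(e',\beta')\iff e<e'\ \text{ or }\ (e=e'\text{ and }\beta\subseteq\beta').
\]
Four colors act on $\Omega$. The colors $\up$ and $\down$ add $1$ and $-1$ to the layer. The color $\widen$ adds $1$ to positive layers and fixes the others. The color $\flip$ replaces $\beta$ by $\{1-b:b\in\beta\}$ in layer $0$, and does nothing elsewhere. All four maps are monotone w.r.t.~$\sqsubseteq$. These four colors and two more colors $\bit_0,\bit_1$ are called \emph{rope colors}.

A \emph{system} consists of an integer $N\ge1$, the counter $M_0=K_0^N$, and a $p$-monitor $M_p$ for each $1\le p\le r$. It defines a $k$-ladder as follows.

\textbf{States.} The \emph{main states} are the tuples $s=(s_0,\ldots,s_r)\in M_0\times\cdots\times M_r$, and $\tp=(\top,\ldots,\top)$. The \emph{rope states} are the pairs $(e,\beta)\in\Omega$ with $|e|\le N$.

\textbf{Chains.} Chains are numbered $0,\ldots,r$. A main state $s$ belongs to chain $x(s)$, where $x(s)$ is the largest $p\ge1$ with $s_p\ne\bot$, or $0$ if there is none. Within a chain, main states are ordered lexicographically, with $s_0$ most significant. A rope state belongs to chain $1$ if $\beta=\{1\}$, and to chain $0$ otherwise. Within a chain, rope states are ordered by $\sqsubseteq$ and lie below all main states.

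\textbf{Transitions from rope states.} Only rope colors can be read. The colors $\up,\down,\widen,\flip$ act as in $\Omega$, with two exceptions. A result above layer $N$ is replaced by $(N,\{0,1\})$, and a result below layer $-N$ is undefined. The color $\bit_b$ can be read from $s$ if and only if $(0,\{b\})\sqsubseteq s$, and it leads to $\tp$.

\textbf{Transitions from a main state $s$.}
\begin{itemize}
\item Colors of $\Gamma$ act coordinatewise, with one exception. After $\pass_p$, all coordinates beyond $p$ become $\bot$ if the new $p$th coordinate is $\bot$, and become $\top$ otherwise.
\item The color $\swap$ sets coordinate $0$ to $0$ if $s_r\ne\bot$, and to $\bot$ otherwise. At the same time, it sets all other coordinates to $\top$ if $s_0\ne\bot$, and to $\bot$ otherwise.
\item The color $\ans_0$ can be read if and only if $s_0\ne\bot$, and $\ans_1$ if and only if $s_r\ne\bot$. Both lead to $\tp$.
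\item The color $\exam$ can be read if and only if $s_0\ne\bot$. It leads to the rope state $(s_0,\{0\})$.
\item Rope colors act on $s$ as they act on $(N,\{0,1\})$.
\end{itemize}

\begin{definition}
Let $\Lad_k$ be the family of the ladders of all systems, taken up to isomorphism. The \textbf{Relay} condition is $W(\Lad_k)$.
\end{definition}

The family $\Lad_k$ is countable, and the condition uses $3k+8$ colors.

\section{Upper Bound on the General Memory}\label{sec:gen}

In this section, we show that $\genmem(W(\Lad_k))\le k$. We say that a ladder $D'$ \emph{simulates} a ladder $D$ if there is a relation $\preceq$ between the states of $D$ and those of $D'$ such that:
\begin{enumerate}[(S1)]
\item $s\preceq\tp$ for every state $s$ of $D$;
\item if $\tilde s\le s$ and $s\preceq s'$, then $\tilde s\preceq s'$;
\item if $s\preceq s'$ and $s\cdot c$ is defined, then $s'\cdot c$ is defined and $s\cdot c\preceq s'\cdot c$.
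\end{enumerate}
In this case, every word with a lossy run in $D$ has a run in $D'$ starting at $\tp$. A family of ladders is \emph{closed} if each member is simulated by some member.

\begin{proposition}\label{prop:general}
If $\Lad$ is a non-empty countable closed family of $k$-ladders, then $\genmem(W(\Lad))\le k$.
\end{proposition}

The proof adapts the upper bound of~\cite{separation}. We stack automata as is done for countable unions in~\cite{co,os}.

\begin{proof}
List the members of $\Lad$ as $D_1,D_2,\ldots$, each infinitely often. Form their disjoint union, and send every undefined transition of $D_i$ to the state $\tp$ of $D_{i+1}$. We call the resulting deterministic automaton the \emph{stack}. It starts at the state $\tp$ of $D_1$. Its $j$th chain is the union of the $j$th chains of the ladders, with $D_{i+1}$ below $D_i$.

On a word of $W(\Lad)$, the stack visits finitely many states. Indeed, all sufficiently late suffixes of this word have runs in some $D\in\Lad$. Hence they have runs from $\tp$ in a ladder $D'\in\Lad$ simulating $D$. So the stack cannot leave a sufficiently late copy of $D'$.

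Take an arena and an optimal strategy in it, and consider plays with this strategy from winning nodes. The \emph{position} of a finite play is the pair of its last node and the state of the stack after it. Call a finite play \emph{fresh} if its prefixes, including itself, have distinct positions. Every infinite play has finitely many positions, so by K\H{o}nig's lemma there are finitely many fresh plays. Let $Y$ be the set of their positions. A play extending a fresh play by one edge is either fresh or repeats the position of a prefix. In both cases, its position is in $Y$. Thus, from every position in $Y$, Protagonist can ensure that the next position is in $Y$.

Let $y(v,j)$ be the lowest state $y$ of chain $j$ with $(v,y)\in Y$, if there is one. Our new strategy stores the number $j$ of a chain, initially the chain of the initial state of the stack. At a node $v$, it moves so as to stay in $Y$ from the position $(v,y(v,j))$. After an edge $(v,c,v')$, it stores the chain $j'$ of the state $y(v,j)\cdot c$. Then $y(v',j')$ exists, and
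\[y(v',j')\le y(v,j)\cdot c.\]
So a play from a winning node gives a lossy run of the stack. Along this lossy run, the index of the current ladder never decreases. It is bounded, since $Y$ is finite. Hence a suffix of the play has a lossy run in a single $D_i$. As $\Lad$ is closed, the play spells a word of $W(\Lad)$.
\end{proof}

\begin{proposition}\label{prop:closed}
The family $\Lad_k$ is closed.
\end{proposition}

\begin{proof}
Let $D$ be the ladder of a system $N,M_0,\ldots,M_r$. We construct a new system with the same $N$ and $M_0$. For $p\ge1$, let $M'_p$ be the lexicographically ordered product $M_0\times\cdots\times M_p$, with a new least element $\bot$ added. For a tuple $y$ and $c\in\Gamma$, let $y*c$ be the result of applying $c$ coordinatewise. The only exception is that $y*\pass_p=\bot$ if this result has $p$th coordinate $\bot$. Let $\bot*c=\bot$. The maps of $M'_p$ are
\[
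z\cdot c=\max\{y*c : y\le z\}.
\]
They are non-decreasing and fix $\bot$.

\textbf{$M'_p$ is a $p$-monitor.} Let $z_0,\ldots,z_\ell$ be a lossy run on a bad block $c_1\ldots c_\ell$ of index $q\ge p$, with $z_\ell\ge z_0$. The case $z_0=\bot$ is trivial. Otherwise no $z_i$ is $\bot$. For $1\le i\le\ell$, choose $y_{i-1}\le z_{i-1}$ with $y_{i-1}*c_i=z_{i-1}\cdot c_i$, and let $y_\ell=z_\ell$. Then
\begin{equation}\label{eq:squeeze}
y_i\le z_i\le z_{i-1}\cdot c_i=y_{i-1}*c_i,\qquad y_0\le z_0\le z_\ell=y_\ell .
\end{equation}
In particular, all $y_i$ and all $y_{i-1}*c_i$ are tuples.

We show by induction on $j\le p$ that the $j$th coordinates of $y_0,\ldots,y_\ell$ form a run of $M_j$ with equal ends. Suppose that this holds for the coordinates before $j$. Then $y_i$ agrees with $y_{i-1}*c_i$ in these coordinates, and $y_0$ agrees with $y_\ell$. By \eqref{eq:squeeze}, the $j$th coordinates form a lossy run whose end is at least its beginning. Property $(\star)$ of $M_j$ completes the step.

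Thus, all inequalities in \eqref{eq:squeeze} are equalities, so $z_0,\ldots,z_\ell$ is a run with equal ends. If $q=p$, then $(\star)$ for $M_p$ shows that the $p$th coordinate is $\bot$ throughout. Then $y_{\ell-1}*\pass_p=\bot$, a contradiction. This proves $(\star)$.

\textbf{The new ladder $D'$ simulates $D$.} We let $s\preceq s'$ in three cases:
\begin{itemize}
\item both are main states, $s_0\le s'_0$, and $(s_0,\ldots,s_p)\le s'_p$ in $M'_p$ for all $p$ with $1\le p\le x(s)$;
\item $s$ is a rope state and $s'$ is a main state;
\item both are rope states, and $s\sqsubseteq s'$.
\end{itemize}
Property (S1) is clear. For (S2), note that going down a chain among main states preserves $x(s)$ and does not increase any prefix $(s_0,\ldots,s_p)$. Going down to a rope state is covered by the last two cases.

We check (S3). For rope colors, it follows from monotonicity w.r.t.~$\sqsubseteq$, because main states behave as the greatest rope state. For all other colors, both $s$ and $s'$ are main states. We have $s_0\le s'_0$, and $s_r\ne\bot$ implies $s'_r\ne\bot$. This gives (S3) for $\swap$, $\ans_0$, $\ans_1$ and $\exam$.

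Now let $c\in\Gamma$, $t=s\cdot c$ and $t'=s'\cdot c$. Then $t_0\le t'_0$ by monotonicity. Let $1\le p\le x(t)$. Suppose first that $c$ is not $\pass_j$ with $j<p$. Then $x(s)\ge p$, since otherwise all coordinates of $t$ from $p$ on would be $\bot$. Also, if $c=\pass_p$, then $t_p\ne\bot$, since $x(t)\ge p$. Therefore,
\[
(t_0,\ldots,t_p)=(s_0,\ldots,s_p)*c\le s'_p\cdot c=t'_p .
\]
Finally, suppose that $c=\pass_j$ with $j<p$. The previous case, applied to $j$, gives $t'_j\ne\bot$. So $t'_p=\top$, and the required inequality holds again.
\end{proof}

\section{Lower Bound on the Chromatic Memory}\label{sec:low}

\begin{proposition}\label{prop:lower}
For all $k\ge2$ and $n\ge1$, there is an arena $\A_n$ with $O(k^2n)$ edges and a node $o$ which is winning w.r.t.~$W(\Lad_k)$, such that every strategy with chromatic memory winning from $o$ has at least $n^{k-1}$ states. If $n$ is large enough in terms of $k$, every such strategy has at least $n^k/k$ states.
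\end{proposition}

\textbf{Description of the arena.} Let $N=(k+2)n$. Protagonist controls two nodes $v_{\ans}$ and $v_{\bit}$. Antagonist controls the node $o$, the nodes $[p,i]$ for $0\le p\le r$ and $0\le i\le n$, and the nodes $\langle e,b\rangle$ for $|e|\le N$ and $b\in\{0,1\}$. The edges are listed below; an edge is omitted if its target is not a node.
\begin{itemize}
\item From $o$, there are $\swap$-edges to $[0,0]$ and to all $[p,n]$ with $p\ge1$.
\item From $[0,e]$, there is an $\inc_0$-edge to $[0,e+1]$, and there is a loop for every other color of $\Gamma$. There are $\swap$-edges to $v_{\ans}$ and to all $[p,n]$ with $p\ge1$. There is an $\exam$-edge to $\langle e,0\rangle$.
\item From $[p,i]$ with $p\ge1$, there is an $\inc_p$-edge to $[p,i+1]$ and a $\dec_p$-edge to $[p,i-1]$. There are loops for all $\inc_j,\dec_j\in\Gamma$ with $j\ne p$, and for all $\pass_j$ with $j\ge p$. There are $\pass_p$-edges to all $[j,n]$ with $j>p$. If $p=r$, there are $\swap$-edges to $[0,0]$ and to $v_{\ans}$.
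\item From $\langle e,b\rangle$, there are edges colored $\up,\down,\widen,\flip$, which follow the action of these colors on $(e,\{b\})\in\Omega$. There is an extra $\down$-edge from $\langle1,b\rangle$ to $v_{\bit}$.
\item There are edges colored $\ans_0,\ans_1$ from $v_{\ans}$ to $o$, and edges colored $\bit_0,\bit_1$ from $v_{\bit}$ to $o$.
\end{itemize}

Protagonist wins from $o$ as follows. At $v_{\ans}$, she plays $\ans_0$ if she came from some $[r,i]$, and $\ans_1$ if she came from some $[0,e]$. At $v_{\bit}$, she plays $\bit_b$ if she came from $\langle1,b\rangle$. Every play then has a run from $\tp$ in the ladder of the counters $K_0^N,\ldots,K_r^N$. Indeed, by induction, the state of this ladder is $\tp$ at $o$, has $s_0=e$ at $[0,e]$, has $s_p\ge i$ at $[p,i]$, and equals $(e,\{b\})$ at $\langle e,b\rangle$.

\textbf{Excluding mistakes.} Fix a strategy $S$ winning from $o$, with chromatic memory $Q$ and transition function $\delta$. A \emph{configuration} is a pair of a node and a memory state. We say that a finite word \emph{defeats} a ladder if it has no run in it. A play is losing if, for every $D\in\Lad_k$, every suffix of the play contains a factor defeating $D$.

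A \emph{mistake} occurs when a play goes from $\langle1,b\rangle$ to $v_{\bit}$ and $S$ plays $\bit_{1-b}$. The part of the play from the last $\swap$ up to and including the mistake defeats every ladder of $\Lad_k$. To see this, consider any run on it. After $\swap$ we have $s_0\le0$, so at $[0,e]$ we have $s_0\le e$. By monotonicity, at every later node $\langle e',b'\rangle$ the state is a rope state $s\sqsubseteq(e',\{b'\})$. At $v_{\bit}$ we thus have $s\sqsubseteq(0,\{b\})$, and $\bit_{1-b}$ cannot be read.

After a mistake, the play returns to $o$. Since $S$ is winning, no play has infinitely many mistakes. So some play reaches a configuration $(o,m_0)$ after which no mistake is possible. From now on, \emph{reachable} means reachable from $(o,m_0)$ by a play with $S$. For $1\le e\le n$, let
\[
Q_e=\{m\in Q : ([0,e],m)\text{ is reachable}\}.
\]
Proposition~\ref{prop:lower} follows from the next two lemmas. The first gives $|Q|\ge n^{k-1}$. For large $n$, the second shows that either $|Q|>n^k$, or $k|Q|\ge\sum_e|Q_e|\ge n^k$.

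\begin{lemma}\label{lem:counters}
$|Q_e|\ge n^r$ for every $1\le e\le n$.
\end{lemma}

\begin{proof}
Assume for contradiction that $|Q_e|<n^r$. For $z\in\{1,\ldots,n\}^r$, let $\dec(z)=\dec_1^{z_1}\ldots\dec_r^{z_r}$, and define $\inc(z)$ similarly. Because of the loops at $[0,e]$, the set $Q_e$ is closed under reading colors of $\Gamma\setminus\{\inc_0\}$. So for every $m\in Q_e$, there are $z\ne z'$ with $\delta(m,\dec(z))=\delta(m,\dec(z'))$. Let $q$ be the first coordinate where they differ; we may assume that $z_q>z'_q$. Then the words
\[
\dec(z)\,\inc(z')\,\pass_q\qquad\text{and}\qquad\dec(z')\,\inc(z')\,\pass_q
\]
lead from $m$ to the same state of $Q_e$. The first is a bad block of index $q$. We call the second its \emph{twin}.

We claim that for every $m\in Q_e$ and every $D\in\Lad_k$, there are words $u,\bar u$ over $\Gamma\setminus\{\inc_0\}$ such that:
\begin{enumerate}[(a)]
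\item $\delta(m,u)=\delta(m,\bar u)$;
\item every run of $D$ on $u$ ends in a main state with $s_r=\bot$;
\item $\bar u$ is spelled by a path from some $[j,n]$ with $j\ge1$ to $[r,n]$.
\end{enumerate}
Starting at $m$, repeat the above choice forever. This gives a sequence of bad blocks with indices $q_1,q_2,\ldots$. Let $p$ be the least index occurring infinitely often, and let $M_p$ be the $p$th monitor of $D$. Choose $\ell$ such that $q_\ell=p$, and some final segment of $q_1,\ldots,q_\ell$ contains no index below $p$ and at least $|M_p|$ occurrences of $p$. Let $u$ be the concatenation of the first $\ell$ blocks, and let $\bar u$ be the concatenation of their twins. Then (a) holds.

During the final segment, the $p$th coordinate of a run of $D$ is updated only by the maps of $M_p$. By $(\star)$, no block of this segment increases it, and each block of index $p$ decreases it unless it is $\bot$. So it ends at $\bot$, and the last $\pass_p$ sets all later coordinates to $\bot$. This gives (b).

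For (c), let $j_i=\min\{q_i,\ldots,q_\ell\}$ and $j_{\ell+1}=r$. We claim that the $i$th twin leads from $[j_i,n]$ to $[j_{i+1},n]$. Its part $\dec(z')\,\inc(z')$ is spelled by a cycle at $[j_i,n]$. If $j_{i+1}=j_i$, we then take the $\pass_{q_i}$-loop, which exists as $q_i\ge j_i$. Otherwise, $q_i=j_i<j_{i+1}$, and there is a $\pass_{q_i}$-edge to $[j_{i+1},n]$. This gives (c).

Now take any reachable configuration $(o,m)$ and any $D\in\Lad_k$. Let $\iota=\swap\ \inc_0^{\,e}$. Then $\delta(m,\iota)\in Q_e$; let $u_1,\bar u_1$ be the words for this state. The word $\iota\,\bar u_1\,\iota$ is spelled by a path from $o$ through $[r,n]$ to $[0,e]$. So $\delta(m,\iota\,\bar u_1\,\iota)\in Q_e$; let $u_2,\bar u_2$ be the words for this state. Consider
\[
w_0=\iota\,\bar u_1\,\iota\,u_2\,\swap,\qquad w_1=\iota\,u_1\,\iota\,\bar u_2\,\swap .
\]
Both words are spelled by paths from $o$ to $v_{\ans}$ on which only Antagonist moves: he reads $u_i$ at $[0,e]$, and reads $\bar u_i$ as in (c). By (a), both words lead from $m$ to the same memory state. So $S$ plays the same color $\ans_b$ after both.

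The word $w_0\,\ans_0$ defeats $D$. Indeed, $s_r=\bot$ after $u_2$, so $s_0=\bot$ after the last $\swap$. The word $w_1\,\ans_1$ also defeats $D$. Here $s_r=\bot$ after $u_1$, so $s_0=\bot$ between the second and the third $\swap$, and $s_r=\bot$ after the third. Thus, by choosing $w_b$, Antagonist defeats $D$ and returns to $o$.

Since $\Lad_k$ is countable, he can defeat each of its members infinitely often in a single play. This contradicts the assumption that $S$ is winning.
\end{proof}

\begin{lemma}\label{lem:layers}
If $n$ is large enough in terms of $k$ and $|Q|\le n^k$, then every memory state belongs to at most $k$ of the sets $Q_1,\ldots,Q_n$.
\end{lemma}

\begin{proof}
For $m\in Q$, let $R(m)$ be the set of layers $e\in\{1,\ldots,N\}$ such that $(\langle e,b\rangle,m)$ is reachable for some $b$. This $b$ is determined by $m$ and $e$. Otherwise, Antagonist could go to $v_{\bit}$ by $\down^e$ from both $\langle e,0\rangle$ and $\langle e,1\rangle$ with the same memory state, and $S$ would make a mistake in one of the two cases.

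For $1\le e,e'\le N$, the word $\down^e\,\flip\,\up^e$ can be played from $\langle e',b\rangle$. It restores the layer, and it changes the bit if and only if $e'=e$. For $J\subseteq R(m)$, concatenate these words over all $e\in J$. By the previous paragraph, different sets $J$ lead from $m$ to different memory states. Hence $|R(m)|\le\log|Q|$ for all $m$.

Suppose that $m\in Q_{e_0}\cap\cdots\cap Q_{e_k}$, where $e_0<\cdots<e_k$. Then all these layers belong to $R(\delta(m,\exam))$. The word $\down^{e-1}\,\widen\,\up^{e-1}$ adds one to all layers from $e$ on, and fixes the others. Take any $d_0,\ldots,d_k\in\{0,\ldots,n-1\}$. A concatenation of such words moves each $e_i$ to $e_i+d_0+\cdots+d_i$. It can be played from each of the $k+1$ layers, since they stay between $-N$ and $N=(k+2)n$.

We obtain $n^{k+1}$ different sets of $k+1$ layers, each contained in some $R(m')$. Therefore,
\[
n^{k+1}\le|Q|\,(\log|Q|)^{k+1}\le n^k(k\log n)^{k+1}.
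\]
This is false for large $n$.
\end{proof}

\section{Two Colors and Growing Memory}\label{sec:final}

\subsection{Proof of Theorem~\ref{thm:exact}}

We encode the Relay condition in binary without adding chains. Let its colors be $c_1,\ldots,c_{L-1}$, and let $c_0$ and $c_L$ stand for the empty word. For $D\in\Lad_k$, we define a $k$-ladder $\widehat D$ over $\{0,1\}$. Its states are the pairs $(h,s)$, where $0\le h\le2L$ is the \emph{height} and $s$ is a state of $D$. Such a pair belongs to the chain of $s$. Chains are ordered lexicographically, height first. The distinguished state is $(2L,\tp)$.
\begin{itemize}
\item The color $0$ leads from $(h,s)$ to $(h+1,s)$ if $h<2L$, and to $(2L,\tp)$ if $h=2L$.
\item The color $1$ cannot be read at heights below $L$. It leads from $(L+i,s)$ to $(i,s\cdot c_i)$ if $s\cdot c_i$ is defined, and to $(i-1,\tp)$ otherwise.
\end{itemize}

Suppose that $D'$ simulates $D$. Let $(h,s)\preceq(h',s')$ if $h<h'$, or if $h=h'$ and $s\preceq s'$. Properties (S1) and (S2) are immediate, and so is (S3) for the color $0$. For the color $1$, write $h'=L+i$. If $h=h'$ and $s\cdot c_i$ is defined, we use (S3) for $D$ and $D'$. In all other cases, the successor of $(h,s)$ has height at most $i-1$, while that of $(h',s')$ has height $i$ or equals $(i-1,\tp)$. So $\widehat{D'}$ simulates $\widehat D$.

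Let $W_k=W(\{\widehat D:D\in\Lad_k\})$. It is prefix-independent, and $\genmem(W_k)\le k$ by Propositions~\ref{prop:general} and~\ref{prop:closed}.

Encode the color $c_i$ by the word
\[
0^{2L}\,11\ \ 0^{L+i}\,1\ \ 0^{L-i}\,1 .
\]
The prefix $0^{2L}11$ leads from every state to height $0$, and it fixes the states of height $0$. The rest of the codeword leads from $(0,s)$ to $(0,s\cdot c_i)$ if $s\cdot c_i$ is defined. Otherwise it cannot be read, since the height before its last color is $L-1$. Consequently, an infinite word belongs to $W(\Lad_k)$ if and only if its encoding belongs to $W_k$.

Replace every edge of $\A_n$ by a path spelling its codeword, and give the new nodes to Antagonist. The resulting arena $\widehat{\A}_n$ has $O(k^3n)$ nodes, and $o$ is winning w.r.t.~$W_k$. A winning strategy with chromatic memory in $\widehat{\A}_n$ gives one in $\A_n$ with the same states: on each color, update the memory by its codeword. So both bounds of Proposition~\ref{prop:lower} hold for $\widehat{\A}_n$.

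For fixed $k$, this gives $\chrmem_{W_k}(n)=\Omega(n^k)$. Corollary~\ref{cor}(a) gives the matching upper bound. It also shows that $\genmem(W_k)$ cannot be smaller than $k$.\qed

\subsection{Proof of Theorem~\ref{thm:growing}}

Iterating the bound $g(n^2)=O(g(n))$ shows that $g$ is at most polylogarithmic. Suppose that $\genmem_W(n)=O(g(n))$, and let $k=\genmem_W(n^2)=O(g(n))$. For large $n$ we have $5|C|kn\le n^2$, so Theorem~\ref{thm:upper} gives $\chrmem_W(n)\le n^{O(g(n))}$.

For the lower bound, let $I(j)=\lfloor\log g(j+1)\rfloor$ for $j\ge0$, and define
\[
T_I=\bigcup_{i=1}^{I}0^i\,1\,W_{2^i},\qquad W=\{0^\omega\}\cup\bigcup_{j\ge0}0^j\,1\,T_{I(j)} .
\]

\textbf{General memory.} First, we have $\genmem(T_I)\le(I+1)+\sum_{i=1}^I2^i\le3\cdot2^I$. Indeed, while the word read so far is $0^i$, Protagonist remembers $i$ and makes a move after which she can still win. After $0^i1$, she switches to an optimal strategy for $W_{2^i}$.

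Now consider $W$ in an arena with at most $n$ nodes. The conditions $W^{(j)}=\{w:0^jw\in W\}$ increase with $j$. For a node $v$, let $j(v)$ be the least $j$ such that $v$ is winning w.r.t.~$W^{(j)}$, if there is one. Until the first $1$ appears, Protagonist makes at $v$ the first move of a strategy winning from $v$ w.r.t.~$W^{(j(v))}$. This takes one memory state. If the first $1$ appears on an edge from $v$, then the target of this edge is winning w.r.t.~$T_{I(j(v))}$. She then switches to an optimal strategy for this condition.

Consider a play from a winning node, where $j(v)=0$. Before the first $1$, the value $j(v)$ stays defined and grows by at most one per edge. So it never exceeds the number of zeros read, and the play is winning. Moreover, it cannot reach a value without first taking all smaller values, and different values are taken at different nodes. So $j(v)\le n-1$ along the play. The number of memory states needed is thus at most\[
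1+\sum_{I=1}^{I(n-1)}3\cdot2^I\le6g(n).
\]

\textbf{Chromatic memory.} Let $i=I(n-1)$ and $k=2^i$, so that $k\ge2$ and $k>g(n)/2$. Take the arena $\widehat{\A}_n$ for this $k$, and add a path spelling $0^{n-1}10^i1$ that ends in $o$. For large $n$, the new arena has at most $n^2$ nodes. Winning w.r.t.~$W$ from the beginning of this path is the same as winning w.r.t.~$W_k$ from $o$. By the first bound of Proposition~\ref{prop:lower},
\[
\chrmem_W(n^2)\ge n^{k-1}\ge n^{g(n)/4}.
\]
For an arbitrary large $n'$, take $n=\lfloor\sqrt{n'}\rfloor$. Since $g(n')\le g(n^4)=O(g(n))$, we obtain $\chrmem_W(n')\ge(n')^{\Omega(g(n'))}$.\qed

\end{document}
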